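\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\QQD}{\mathrm{QQD}}
\newcommand{\F}{\mathbb F}
\newcommand{\Var}{\operatorname{Var}}

\title{Lower bounds and sharp thresholds for the uniformity of designs
with many qualitative factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The qualitative-quantitative discrepancy (QQD) of Zhang, Yang and Zhou measures the uniformity of designs with both types of factors. We study how its minimum depends on the qualitative factors when the number $q$ of quantitative factors is fixed. Bounding each projection separately gives a benchmark for the squared QQD. Let the qualitative factors have $s_1,\dots,s_p$ levels and $N$ level combinations. We prove that every design with $n\ge N^2$ runs ($n\ge N$ if $q=1$) has a ratio to this benchmark of at least $c_q\prod_k\gamma(s_k)/\log N$, where $\gamma(s)>1$ is explicit and $\log\gamma(s)\sim(\log s)/s$. Marginally coupled designs show that this inequality gives the sharp threshold in two families. For $q=1$, a prime power $s$, $p\le s$ factors with $s$ levels and $n$ divisible by $s^p$, the minimum squared QQD is $(1+O(s^{-1/2}))\{2(s+5)^p-s^p\}/(6\cdot4^pn^2)$, whereas $\lfloor\alpha s\rfloor$ factors with $\alpha>1$ force a ratio of at least $s^{\alpha-1-o(1)}$. For every $q$, a family of mixed prime-power levels has a similar threshold.
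\end{abstract}

\section{Introduction}

Many computer experiments have categorical as well as continuous inputs. \citet{Q12} proposed sliced Latin hypercube designs for them. \citet{DHL15} introduced marginally coupled designs (MCDs), in which the quantitative part is a Latin hypercube design (LHD) and each level of each qualitative factor selects a smaller LHD from it. To compare such designs, \citet{ZYZ21} defined the qualitative-quantitative discrepancy (QQD) and gave two lower bounds. Their $LB_2$ comes from the balance pattern and needs two-level quantitative factors. Their $LB_1$ applies to LHDs, but as the run size grows with the numbers of factors and qualitative levels fixed, it tends to a geometric mean minus the corresponding arithmetic mean, which is negative. Thus neither bound tells how uniform a large MCD can be.

Let $D=(D_1,D_2)$ have $n$ runs, $p$ qualitative factors and $q$ quantitative factors. For $p=0$, the QQD is a periodic $L_2$-discrepancy, whose optimal order is $(\log n)^{(q-1)/2}/n$; see \citet{KP21}. This leaves open the dependence on the qualitative factors. One natural guess comes from the idea behind $LB_2$: expand the QQD over the subsets of qualitative factors, and minimize each term separately. We ask when a single design can nearly minimize all these terms at once.

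Related restrictions are known for exact stratification. \citet{YLZH22} showed that a doubly coupled design with $s$-level qualitative factors must have $p\le s$. \citet{F92} and \citet{B95} bounded orthogonal arrays of high strength, \citet{MV07} gave a dual Plotkin bound for nets, and \citet{KN15} treated mixed-level nets. These results exclude certain combinatorial structures, but a design with small QQD need not have any of them. Example~\ref{ex:nine} shows that even marginal coupling can be a disadvantage.

In this paper, we combine the positivity argument of Friedman and Bierbrauer with the method of \citet{R54} to bound the QQD itself. When $n$ is large relative to the number of level combinations, the new bound identifies an obstruction that depends only on the numbers of levels. Constructions show that the obstruction sets in at the right place for equal prime-power levels with $q=1$, and for a mixed-level family with any $q$. In the first case we also find the minimum asymptotically, including its constant.

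Section~\ref{se:lb} gives the lower bounds, and Section~\ref{se:mcd} gives the MCDs. The thresholds are derived in Section~\ref{se:con}. Section~\ref{se:ex} contains examples, and Section~\ref{se:end} concludes. The proofs of the theorems are deferred to the Appendix.

\section{The lower bounds of QQD}\label{se:lb}

Throughout, $p,q\ge1$, and the $k$th qualitative factor has $s_k\ge2$ levels. For $u\subseteq\{1,\dots,p\}$, put $s_u=\prod_{k\in u}s_k$, and let $N=s_1\cdots s_p$. The runs are $(z_i,x_i)$, where $z_i$ is a level combination and $x_i\in[0,1)^q$. The lower bounds hold for all such designs, whether U-type or not. In an LHD, the level $t\in\{0,\dots,n-1\}$ is placed at $(2t+1)/(2n)$. The design is an MCD if $D_2$ is an LHD and, in each quantitative coordinate, the runs at any level of any qualitative factor $k$ occupy each of $n/s_k$ equal intervals once.

Logarithms are natural, and $L(y)=1+\max\{0,\log y\}$. The letters $c$ and $C$ denote positive constants that depend only on their subscripts and may change from line to line.

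\subsection{The projection form of the QQD}

The QQD is the distance between the empirical and uniform distributions under a product kernel. A qualitative factor has kernel $(5+\mathbf 1\{z=z'\})/4$, and a quantitative factor has kernel
\[
K(x,y)=\tfrac32-|x-y|+|x-y|^2 .
\]
For a real or complex measure $\nu$ on $[0,1)^q$, let $\|\nu\|^2=\iint\prod_{l=1}^qK(x_l,y_l)\,d\nu(x)\,d\bar\nu(y)$. Let $\lambda$ be the Lebesgue measure. For a level combination $a$ of the factors in $u$, define
\[
\nu_{u,a}=\sum_{i:\,z_{i,u}=a}\delta_{x_i}-\frac{n}{s_u}\lambda,
\qquad E_u=\sum_a\|\nu_{u,a}\|^2 .
\]
Multiplying out the qualitative kernels gives
\begin{equation}\label{eq:proj}
n^2\,\QQD^2(D)=4^{-p}\sum_u5^{p-|u|}E_u .
\end{equation}
Define the \emph{projection benchmark} by
\[
B=\frac1{4^pn^2}\sum_u5^{p-|u|}\min\{n,s_u\}\,L(n/s_u)^{q-1}.
\]

\begin{theorem}\label{th:proj}
{\rm(i)} Every design satisfies $\QQD^2(D)\ge c_qB$.

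{\rm(ii)} If $q=1$ and $N$ divides $n$, then
\[
\QQD^2(D)\ge\frac B6=\frac1{6n^2}\prod_{k=1}^p\frac{s_k+5}{4}.
\]
If also $s_1,\dots,s_p$ are pairwise coprime, then an MCD attains equality.
\end{theorem}

\subsection{The conflict between projections}

Theorem~\ref{th:proj} ignores the fact that all projections come from the same runs. The main lower bound takes this into account. Put
\[
\kappa(s)=\frac14\Big\{5+\frac1s+(s-1)s^{1/(s-1)}\Big\},
\qquad \gamma(s)=\frac{4\kappa(s)}{s+5}.
\]

\begin{theorem}\label{th:main}
Every design with $n\ge N$ runs satisfies
\[
\QQD^2(D)\ge c_q\,\frac{L(n/N)^{q-1}}{n^2\log N}\prod_{k=1}^p\kappa(s_k).
\]
\end{theorem}

Since $(s-1)s^{1/(s-1)}\ge s-1+\log s$ and $\log s>1-1/s$, we have $\gamma(s)>1$ for all $s\ge2$. A Taylor expansion gives
\begin{equation}\label{eq:gamma}
\log\gamma(s)=\frac{\log s-1}{s}+O\Big(\frac{\log^2s}{s^2}\Big).
\end{equation}
Let $R=\min_D\QQD^2(D)/B$, where the minimum is over all designs with the given parameters. We have $n^2B\le L(n)^{q-1}\prod_k\{(s_k+5)/4\}$, and $L(n)\le2L(n/N)$ when $n\ge N^2$. This gives the following form of Theorem~\ref{th:main}.

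\begin{corollary}\label{co:ratio}
If $n\ge N^2$, or if $q=1$ and $n\ge N$, then
\[
R\ge\frac{c_q}{\log N}\prod_{k=1}^p\gamma(s_k).
\]
\end{corollary}

\section{The marginally coupled designs with small QQD}\label{se:mcd}

The first construction uses the polynomial residues of \citet{F82} and \citet{T93}. For a prime power $b$, let $I_b(d)=b^d/d+O(b^{d/2})$ be the number of monic irreducible polynomials of degree $d$ over $\F_b$.

\begin{theorem}\label{th:poly}
Let $b\ge q$ be a prime power. Suppose that $s_k=b^{d_k}$ with $d_k\ge2$, and that each integer $d$ occurs at most $I_b(d)$ times among the $d_k$. For every power $n$ of $b$ with $n\ge\max_ks_k$, there is an MCD with $\QQD^2(D)\le C_{b,q}B$.
\end{theorem}

The constant does not depend on $n$, $p$ or the $s_k$, and $n$ may be much smaller than $N$. For these parameters, Theorems~\ref{th:proj} and~\ref{th:poly} determine the order of the minimum QQD.

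For one quantitative factor and equal levels, we can order the runs by the nested codes of \citet{RS60}. This allows up to $s$ factors, and a matching lower bound gives the constant.

\begin{theorem}\label{th:exact}
Let $q=1$, let $s_1=\dots=s_p=s$ be a prime power, let $p\le s$, and let $s^p$ divide $n$. Then
\[
\min_D\QQD^2(D)=\frac1{n^2}\Big(\frac s4\Big)^p
\Big\{\frac13\Big(1+\frac5s\Big)^p-\frac16-\eta\Big\},
\qquad 0\le\eta\le C\frac{\sqrt p}{s}.
\]
An explicit MCD has squared QQD at most the value of this expression at $\eta=0$.
\end{theorem}

The expression in braces is at least $1/6$, so the relative error is $O(s^{-1/2})$, uniformly in $p$ and $n$.

For fixed $s$ and growing $p$, Corollary~\ref{co:ratio} shows that the benchmark is too small by an exponential factor. The next theorem limits any further improvement. Put
\[
\kappa_+(s)=\frac{(s-1+\sqrt{5s+1})^2}{4s}.
\]

\begin{theorem}\label{th:gv}
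Let $s_1=\dots=s_p=s$ be a prime power. For all $p$ and $q$, there are infinitely many $n$ for which an MCD satisfies
\[
\QQD^2(D)\le C_{s,q}\,p^{2q+2}\,\kappa_+(s)^p\,\frac{(\log n)^{q-1}}{n^2}.
\]
\end{theorem}

\section{The connection between QQD and the numbers of levels}\label{se:con}

Under the assumptions of Corollary~\ref{co:ratio}, the ratio $R$ can stay bounded only if
\begin{equation}\label{eq:mertens}
\sum_{k=1}^p\log\gamma(s_k)\le\log\log N+O(1).
\end{equation}
By (\ref{eq:gamma}), this parallels a classical consequence of Mertens' theorem: the distinct primes $\ell$ dividing $N$ satisfy $\sum(\log\ell)/\ell\le\log\log N+O(1)$. Thus the numbers of levels can be, roughly, no denser than the primes. The next result shows that the coefficient of $\log\log N$ in (\ref{eq:mertens}) is best possible for every $q$.

\begin{corollary}\label{co:threshold}
Fix $\alpha>0$.

{\rm(i)} Let $q=1$, take $p=\lfloor\alpha s\rfloor$ factors with $s$ levels, and let $n$ be any multiple of $s^p$. As $s\to\infty$ through prime powers,
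\[
R\to\frac{2-e^{-5\alpha}}6\quad\text{if }\alpha\le1,
\qquad R\ge s^{\alpha-1-o(1)}\quad\text{if }\alpha>1 .
\]

{\rm(ii)} Fix $q$ and a prime power $b\ge q$. Take $\lfloor\alpha I_b(d)\rfloor$ factors with $b^d$ levels for each $2\le d\le H$, and let $n\ge N^2$ be any power of $b$. As $H\to\infty$,
\[
c_q\le R\le C_{b,q}\quad\text{if }\alpha\le1,
\qquad R\ge(b^H)^{\alpha-1-o(1)}\quad\text{if }\alpha>1 .
\]
Both statements remain true if the minimum defining $R$ is restricted to MCDs.
\end{corollary}

The cases $\alpha\le1$ follow from Theorems~\ref{th:proj}, \ref{th:poly} and~\ref{th:exact}. For $\alpha>1$, apply Corollary~\ref{co:ratio} and (\ref{eq:gamma}). In (i), $\prod_k\gamma(s_k)=s^{\alpha-o(1)}$ and $\log N\le\alpha s\log s$. In (ii), $\sum_k\log\gamma(s_k)=\alpha H\log b+O(\log H)$ and $\log N=O(b^H)$.

In both families $D_1$ can be a replicated full factorial design, so the threshold is invisible in the balance pattern of $D_1$. It comes from the way the two types of factors are combined.

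\section{Illustrative examples}\label{se:ex}

\begin{example}
Let $(s_1,s_2)=(2,3)$ and $q=1$, and let $6$ divide $n$. By Theorem~\ref{th:proj} and its proof, the runs $(t\bmod2,\ t\bmod3,\ t)$, $0\le t<n$, form a uniform design with $\QQD^2=7/(12n^2)$. For $n=6$ and $12$, this equals $0.0162$ and $0.0041$. The corresponding values of $LB_1$ are $0.0133$ and $-0.0077$.
\end{example}

\begin{example}\label{ex:nine}
Let $n=9$, $D_2=(0,1,\dots,8)^T$ and
\[
D_1=\begin{pmatrix}1&0&2&0&2&1&0&1&2\\0&1&0&2&1&2&0&1&2\end{pmatrix}^T .
\]
This is an ordering of the $3^2$ factorial design. For each level of each factor, subtract $(0,3,6)$ from its three positions and take the variance. Let $V$ be the sum of the six variances. By (\ref{eq:proj}) and (\ref{eq:watson}) below, $16n^2\,\QQD^2=32/3+10V/9$, and here $V=14/9$.

In an MCD on the $3^2$ factorial design, the positions modulo $3$ form a $3\times3$ table with variance $2/3$. The mean variance within rows plus the mean variance within columns is at least the total variance, so $V\ge2$. Hence the displayed design is better than every such MCD, and $\eta$ cannot be dropped from Theorem~\ref{th:exact}.
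\end{example}

\begin{example}
Fix $q$ and a prime power $s$. For $p$ factors with $s$ levels, let
\[
A_p=\liminf_{n\to\infty}\ \min_D\frac{n^2\,\QQD^2(D)}{(\log n)^{q-1}} .
\]
Theorems~\ref{th:main} and~\ref{th:gv} give $\kappa(s)-o(1)\le A_p^{1/p}\le\kappa_+(s)+o(1)$ as $p\to\infty$. Some values are listed below, with the rate of the benchmark in the first row.
\[
\begin{array}{c|cccc}
s&2&3&4&5\\\hline
(s+5)/4&1.750&2.000&2.250&2.500\\
\kappa(s)&1.875&2.199&2.503&2.795\\
\kappa_+(s)&2.329&3.000&3.593&4.140
\end{array}
\]
\end{example}

\section{Conclusion}\label{se:end}

Bounding the projections separately gives the right order of the minimum QQD for the parameters of Theorems~\ref{th:proj}(ii) (with coprime levels), \ref{th:poly} and~\ref{th:exact}, and MCDs attain that order. For large run sizes, Theorem~\ref{th:main} shows that this approach fails once (\ref{eq:mertens}) is violated. The transition is sharp in the two families of Corollary~\ref{co:threshold}.

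Two questions remain open. For $q\ge2$ and equal levels $s=b^d$ with $b\ge q$ fixed, our results locate the transition only between about $s/d$ and $s$ factors. For fixed $s$, they do not determine the growth rate between $\kappa(s)$ and $\kappa_+(s)$.

\section*{Appendix}

Write $e(x)=e^{2\pi{\rm i}x}$. We use three facts about $K$.

First, $K(x,y)=\frac43+\sum_{h\ne0}e(h(x-y))/(2\pi^2h^2)$. In particular, $\|\nu\|$ is at least the absolute value of the total mass of $\nu$, and it is invariant under translations modulo $1$.

Second, for $q=1$ and $0\le x_1\le\dots\le x_r<1$, the computing formula for the statistic of \citet{W61} reads
\begin{equation}\label{eq:watson}
\Big\|\sum_{i=1}^r\delta_{x_i}-r\lambda\Big\|^2=\frac16+2\Var_i(rx_i-i),
\end{equation}
where $i$ is uniform on $\{1,\dots,r\}$.

Third, for a dyadic interval $J$, let $\Lambda_J$ be the symmetric tent function of height $1$ on $J$. The Faber--Schauder expansion of the Brownian bridge kernel is
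\[
K_0(x,y)=\min\{x,y\}-xy=\sum_J\tfrac14|J|\Lambda_J(x)\Lambda_J(y).
\]
With $\phi(x)=x(1-x)$, we have
\[
K-K_0=\{K_0-3\phi(x)\phi(y)\}+\{3\phi(x)\phi(y)-\phi(x)-\phi(y)+\tfrac32\}.
\]
The first bracket is positive semidefinite by the Cauchy--Schwarz inequality for $K_0$, since $\int K_0(x,y)\,dy=\phi(x)/2$ and $\iint K_0=1/12$. The second is positive semidefinite because $3\cdot\frac32\ge1$. Taking tensor products gives, in the semidefinite order,
\begin{equation}\label{eq:tent}
\prod_{l=1}^qK(x_l,y_l)\succeq4^{-q}\sum_Q|Q|\,\Lambda_Q(x)\Lambda_Q(y).
\end{equation}
Here $Q$ runs over the dyadic boxes, and $\Lambda_Q$ is the product of the tents on the sides of $Q$.

\medskip
For Theorems~\ref{th:proj} and~\ref{th:main} we need two lemmas. Fix $u$, put $M=s_u$, and consider functions on the $M$ level combinations of $u$, with $\langle F,G\rangle=\sum_aF(a)G(a)$ and $|F|^2=\langle F,F\rangle$. Let $P_k$ average over the $k$th coordinate. The $P_k$ are commuting orthogonal projections. Given $t_k\ge1$ and $0<\varepsilon\le1/2$, put
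\[
A=\prod_{k\in u}\{I+(t_k-1)P_k\},\qquad Y=\prod_{k\in u}t_k^{1/s_k-\varepsilon}.
\]
The first lemma is a quantitative form of the argument of \citet{F92} and \citet{B95}.

\begin{lemma}\label{le:sparse}
If $F\ge0$ is nonzero at no more than $\varepsilon M$ points, and $\mu>0$ is a constant, then
\[
\langle F-\mu,A(F-\mu)\rangle\ge\tfrac18M\mu^2\min\{Y^2,\,Y/\varepsilon\}.
\]
\end{lemma}

\begin{proof}
Write $F=\bar F+F_0$, where $\bar F$ is the mean of $F$. The left side equals
\[
M(\bar F-\mu)^2\prod_{k\in u}t_k+\langle F_0,AF_0\rangle .
\]
As $s_k\ge2$, we have $\prod t_k\ge Y^2$. This settles the case $\bar F\le\mu/2$.

Suppose $\bar F>\mu/2$. By the Cauchy--Schwarz inequality, $M\bar F^2\le\varepsilon|F|^2$, so
\[
|F_0|^2\ge(1/\varepsilon-1)M\bar F^2\ge M\mu^2/(8\varepsilon).
\]
The matrix $P_k$ has nonnegative entries and diagonal $1/s_k$. Since $F\ge0$,
\[
\langle F_0,P_kF_0\rangle=\langle F,P_kF\rangle-M\bar F^2\ge(1/s_k-\varepsilon)|F|^2 .
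\]
Hence $\langle F_0,P_kF_0\rangle\ge(1/s_k-\varepsilon)|F_0|^2$ when $1/s_k\ge\varepsilon$, and the same inequality is trivial otherwise. Now $\log A=\sum_k(\log t_k)P_k$. Jensen's inequality in an eigenbasis of $A$ gives $\langle F_0,AF_0\rangle\ge Y|F_0|^2$, which completes the proof.
\end{proof}

The second lemma follows the method of \citet{R54}, in the form used by \citet{HM11}, with sparsely occupied boxes in place of empty ones. Let
\[
E_u(A)=\sum_{a,a'}A(a,a')\,(\nu_{u,a},\nu_{u,a'}),
\]
where $(\cdot,\cdot)$ is the inner product of the norm $\|\cdot\|$.

\begin{lemma}\label{le:roth}
If $M\le2n$, then $E_u(A)\ge c_q\,M\,L(n/M)^{q-1}\max\{1,\varepsilon Y\}$.
\end{lemma}

\begin{proof}
Choose the integer $j$ with $\varepsilon M/4<n2^{-j}\le\varepsilon M/2$. Then $2^j\ge4n/M\ge2$, so $j\ge L(n/M)$. The dyadic boxes of volume $2^{-j}$ form $\binom{j+q-1}{q-1}\ge j^{q-1}/(q-1)!$ partitions of the cube. In each partition, at least half of the boxes contain at most $\varepsilon M$ runs. For such a box $Q$,
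\[
\int\Lambda_Q\,d\nu_{u,a}=F_Q(a)-\mu,\qquad
F_Q(a)=\sum_{i:\,z_{i,u}=a}\Lambda_Q(x_i),\qquad
\mu=\frac{n2^{-j-q}}M>\varepsilon2^{-q-2}.
\]
Lemma~\ref{le:sparse} applies to $F_Q$. Since $A\succeq0$, inequality (\ref{eq:tent}) gives
\[
E_u(A)\ge4^{-q}\sum_Q|Q|\,\langle F_Q-\mu,A(F_Q-\mu)\rangle
\ge c_qM\,L(n/M)^{q-1}\min\{(\varepsilon Y)^2,\varepsilon Y\},
\]
where the sum is over the boxes just described. This proves the lemma if $\varepsilon Y\ge1$. The same estimate with all $t_k=1$ and $\varepsilon=1/2$ gives $E_u\ge c_qM\,L(n/M)^{q-1}$. As $A\succeq I$, we have $E_u(A)\ge E_u$, which covers $\varepsilon Y<1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:proj}}]
(i) If $s_u\le2n$, apply Lemma~\ref{le:roth} with $A=I$. If $s_u>2n$, let $n_a$ be the number of runs with $z_{i,u}=a$. Then
\[
E_u\ge\sum_a(n_a-n/s_u)^2\ge n-n^2/s_u\ge n/2 .
\]
Substitute these bounds into (\ref{eq:proj}).

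(ii) The number $n/s_u$ is an integer. If $n_a\ne n/s_u$, then $\|\nu_{u,a}\|^2\ge1$. Otherwise (\ref{eq:watson}) gives $\|\nu_{u,a}\|^2\ge1/6$, with equality for equally spaced points. Thus $E_u\ge s_u/6$, and the bound follows from (\ref{eq:proj}).

For pairwise coprime levels, give the run with quantitative level $t$ the qualitative levels $t\bmod s_k$. By the Chinese remainder theorem, each level combination of $u$ occupies one residue class modulo $s_u$. So the design is an MCD, and equality holds for every $u$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Take $t_k=s_k^{s_k/(s_k-1)}$, $\omega_k=(t_k-1)/s_k\in(0,2)$ and $\varepsilon=1/(4\log N)<1/2$. Split the $k$th qualitative kernel by
\[
5+\mathbf 1\{z=z'\}=(5-\omega_k)+(\omega_k+\mathbf 1\{z=z'\}).
\]
The second bracket is the matrix $I+(t_k-1)P_k$. Writing $A_u$ and $Y_u$ for the quantities attached to $u$, we obtain
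\[
n^2\,\QQD^2(D)=4^{-p}\sum_uE_u(A_u)\prod_{k\notin u}(5-\omega_k).
\]
Since $t_k\le s_k^2$,
\[
Y_u\ge N^{-2\varepsilon}\prod_{k\in u}t_k^{1/s_k}=e^{-1/2}\prod_{k\in u}s_k^{1/(s_k-1)} .
\]
Every $s_u$ is at most $N\le n$, so Lemma~\ref{le:roth} yields
\[
n^2\,\QQD^2(D)\ge c_q\,\varepsilon\,L(n/N)^{q-1}\prod_{k=1}^p\frac{5-\omega_k+s_k\,s_k^{1/(s_k-1)}}4 .
\]
As $\omega_k=s_k^{1/(s_k-1)}-1/s_k$, the $k$th factor is $\kappa(s_k)$.
\end{proof}

For Theorems~\ref{th:poly} and~\ref{th:gv}, we use the standard technique of random digital shifts; see \citet{DP10}. Let $n=b^m$. Base-$b$ digits identify the grid of LHD points in $[0,1)^q$ with the group $(\mathbb Z_b^m)^q$, whose addition we denote by $\oplus$. For $j\in\{0,\dots,m\}^q$, a \emph{box of shape $j$} is a product of $b$-adic intervals of lengths $b^{-j_1},\dots,b^{-j_q}$. Put $|j|=\sum_lj_l$. A shift permutes the boxes of each shape.

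\begin{lemma}\label{le:shift}
Let $\nu=\sum_i\xi_i\delta_{x_i}-\rho\lambda$, with grid points $x_i$, complex $\xi_i$ and real $\rho$. Let $V_j$ be the sum of $|\nu(Q)|^2$ over the boxes of shape $j$. For a uniformly random grid element $\sigma$, the measure $\nu^\sigma=\sum_i\xi_i\delta_{x_i\oplus\sigma}-\rho\lambda$ satisfies
\[
\mathbb E\|\nu^\sigma\|^2\le C_{b,q}\Big(\frac{\rho^2}{n^2}+\sum_jb^{-|j|}V_j\Big).
\]
\end{lemma}

\begin{proof}
The number $K(x,y)-1$ is the probability that an oriented circular arc with independent uniform endpoints contains both $x$ and $y$. Hence $\|\nu^\sigma\|^2$ is $2^q$ times an average of $|\nu^\sigma(W)|^2$ over products $W$ of arcs, the whole circle being allowed. Fix $W$. Replacing $\lambda$ by the uniform distribution on the grid changes $\nu^\sigma(W)$ by at most $q|\rho|/n$ and leaves every $V_j$ unchanged. After this replacement, Parseval's identity on the grid gives
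\[
\mathbb E|\nu^\sigma(W)|^2=\sum_\chi|\widehat{\mathbf 1}_W(\chi)|^2\,\Big|\int\chi\,d\nu\Big|^2 .
\]
Say that a character has depth $j$ if $j_l$ is the position of the last digit of coordinate $l$ on which it depends, with $j_l=0$ if there is none. If $j_l\ge1$, its $l$th factor sums to zero on each $b$-adic interval of length $b^{1-j_l}$, and an arc cuts at most two of these intervals. Thus $|\widehat{\mathbf 1}_W(\chi)|\le(2b)^qb^{-|j|}$. By Parseval's identity on the boxes of shape $j$, the sum of $|\int\chi\,d\nu|^2$ over the characters of depth $j$ is at most $b^{|j|}V_j$. Summing over $j$ proves the lemma.
\end{proof}

Both constructions use the following LHD. Fix distinct $\beta_1,\dots,\beta_q\in\F_b$, and label $\F_b$ by the base-$b$ digits. The runs are the polynomials $f\in\F_b[X]$ of degree less than $m$. The digits of the $l$th quantitative level of $f$, most significant first, are the coefficients of $1,(X-\beta_l),\dots,(X-\beta_l)^{m-1}$ in $f$. Call the resulting point $x(f)$. A box of shape $j$ then corresponds to a residue class modulo
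\[
\Pi_j=\prod_{l=1}^q(X-\beta_l)^{j_l}.
\]

\begin{proof}[\textbf{Proof of Theorem~\ref{th:poly}}]
Choose distinct monic irreducible polynomials $G_k$ of degrees $d_k$, and set $z_k(f)=f\bmod G_k$. Put $d_u=\sum_{k\in u}d_k$. The $G_k$ are coprime to each other and to $\Pi_j$. So a level combination of $u$, together with a box of shape $j$, specifies one residue class modulo a polynomial of degree $d_u+|j|$. This class contains exactly $b^{m-d_u-|j|}$ runs if $d_u+|j|\le m$, and at most one run otherwise. Taking $u=\{k\}$ and one coordinate $j_l=m-d_k$, with the others zero, shows that the design is an MCD. It remains one after any shift.

For the measures $\nu_{u,a}$, the sum of $V_j$ over $a$ is zero if $|j|\le m-d_u$. Otherwise it is a sum of squared deviations of $0$--$1$ counts from their mean, and is at most $n$. Also $\sum_a\rho^2/n^2=1/s_u\le1$. After a random shift, Lemma~\ref{le:shift} therefore gives
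\[
\mathbb E\,E_u\le C_{b,q}\Big(1+n\sum_{|j|>m-d_u}b^{-|j|}\Big)
\le C_{b,q}\min\{n,s_u\}\,L(n/s_u)^{q-1}.
\]
By (\ref{eq:proj}), the expected squared QQD is at most $C_{b,q}B$, and some shift does at least as well.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:exact}}]
Let $T=n^2(4/s)^p\,\QQD^2(D)$, and let $\bar E_j$ be the average of $E_u/s_u$ over $|u|=p-j$. By (\ref{eq:proj}),
\begin{equation}\label{eq:T}
T=\sum_{j=0}^p\binom pj\Big(\frac5s\Big)^j\bar E_j .
\end{equation}

\emph{Upper bound.} Take distinct $\beta_1,\dots,\beta_p\in\F_s$. For $0\le t<n$, let $t_0,\dots,t_{p-1}$ be the base-$s$ digits of $t\bmod N$, least significant first, regarded as elements of $\F_s$. Give the run with quantitative level $t$ the qualitative levels $z_k=\sum_lt_l\beta_k^l$.

Vandermonde matrices are invertible, so each level combination of $u$ occurs once in each of the $r=n/s_u$ equal subintervals of $[0,1)$. In particular, the design is an MCD. In (\ref{eq:watson}), $rx_i-i+1/2$ is the offset of a point from the center of its subinterval, in units of $1/r$. The mean square of these offsets over all runs is $(1-s_u^{-2})/12$. Hence $\bar E_j\le1/3$ for all $j$. Each full level combination recurs with period $N$, so $\bar E_0=1/6$. Now (\ref{eq:T}) gives $T\le\frac13(1+5/s)^p-\frac16$.

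\emph{Lower bound.} We may assume $T\le e^5/3$, since otherwise $T$ exceeds the upper bound just obtained. The proof of Theorem~\ref{th:proj} gives $\bar E_0\ge1/6$. Fix $j\ge1$ and put $r=ns^j/N$. For $|u|=p-j$ and $h\ge1$, let
\[
\tau_h(u,a)=\frac1r\sum_{i:\,z_{i,u}=a}e(hrx_i).
\]
We claim that
\begin{equation}\label{eq:cell}
\|\nu_{u,a}\|^2\ge\frac13-\frac2{\pi^2}\sum_{h\ge1}\frac{|\tau_h(u,a)|}{h^2}.
\end{equation}
If the number of runs with $z_{i,u}=a$ is not $r$, the left side is at least $1$. Otherwise, let $\mu$ be the mean of $rx_i-i$ in (\ref{eq:watson}). The variance there is at least the mean of $\operatorname{dist}(rx_i-\mu,\mathbb Z)^2$. The claim follows from the Fourier series
\[
\operatorname{dist}(y,\mathbb Z)^2=\frac1{12}+\sum_{h\ge1}\frac{(-1)^h\cos(2\pi hy)}{\pi^2h^2}.
\]

It remains to show that $\tau_h$ is small on average. For functions on all $N$ level combinations, use the normalized inner product $[F,G]=N^{-1}\sum_zF(z)\overline{G(z)}$. Put $S=\sum_{k=1}^pP_k$, so that $\prod_k(I+5sP_k)=(1+5s)^S$. The Fourier series of $K$ gives
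\[
T=\frac43\,[G_0,(1+5s)^SG_0]+\sum_{l\ne0}\frac{[G_l,(1+5s)^SG_l]}{2\pi^2l^2},
\qquad G_l(z)=\sum_{i:\,z_i=z}e(lx_i)-\frac nN\mathbf 1\{l=0\}.
\]
Let $F=(N/n)G_{hr}$. Pointwise, the modulus of $F$ is at most $1+(N/n)G_0$. The function $G_0$ has mean zero, and $N\le n$. The terms $l=0$ and $l=hr$ therefore give
\[
[F,F]\le1+T,\qquad [F,(1+5s)^SF]\le2\pi^2h^2s^{2j}\,T .
\]
Apply the inequality $y\le y_0+(1+5s)^{y-y_0}$ to the eigenvalues of $S$, with $y_0=2j+2\log h$. Since $(1+5s)^{y_0}\ge s^{2j}h^2$,
\[
[F,SF]\le(1+T)y_0+2\pi^2T\le C(j+\log h).
\]
Now $\tau_h(u,\cdot)=\prod_{k\notin u}P_kF$. Its mean square is at most $[F,P_kF]$ for each $k\notin u$. Averaging over $k\notin u$ and over $u$ shows that the mean of $|\tau_h(u,a)|^2$ is at most $[F,SF]/p\le C(j+\log h)/p$. By (\ref{eq:cell}) and the Cauchy--Schwarz inequality, $\bar E_j\ge1/3-Cj/\sqrt p$. Finally,
\[
\sum_jj\binom pj\Big(\frac5s\Big)^j\le\frac{5e^5p}s,
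\]
so (\ref{eq:T}) gives $T\ge\frac13(1+5/s)^p-\frac16-C\sqrt p/s$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:gv}}]
We use a random linear map, as in the Gilbert--Varshamov bound for codes, arranged so that one map serves all box shapes.

Let $b$ be the least power of $s$ with $b\ge\max\{q,s\}$. Let $\ell\ge2$ be the least integer with $d=b^\ell-b\ge p+2$; then $b^\ell\le C_{s,q}\,p$. The polynomial $G=(X^{b^\ell}-X)/(X^b-X)$ has degree $d$, and $(X-\beta)^{b^\ell-1}\equiv1\pmod G$ for every $\beta\in\F_b$. Hence, for any $m\ge d$, the residues of the $\Pi_j$ modulo $G$ form a set $\Gamma$ of at most $b^{\ell q}$ units. Put $n=b^m$.

Choose a uniformly random $\F_s$-linear map $\psi:\F_b[X]/(G)\to\F_s^p$, and set $z(f)=\psi(f\bmod G)$. Fix a nontrivial additive character $\chi$ of $\F_s$. Diagonalizing the qualitative kernel gives
\begin{equation}\label{eq:spec}
n^2\,\QQD^2(D)=\sum_{w\in\F_s^p}\theta_w\|\nu_w\|^2,\qquad
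\nu_w=\sum_f\chi(w\cdot z(f))\,\delta_{x(f)}-n\mathbf 1\{w=0\}\lambda ,
\end{equation}
where $\theta_w=(4s)^{-p}(5s+1)^{\#\{k:\,w_k=0\}}$. Note that $(\sum_w\sqrt{\theta_w})^2=\kappa_+(s)^p$.

For $k\le d$, let $W_k$ be the space of residues of degree less than $k$. For $w\ne0$, let $k(w)$ be the least $k\in\{1,\dots,d\}$ such that the functional $w\cdot\psi$ is nonzero on $gW_k$ for every $g\in\Gamma$. Put $k(0)=0$. For $w\ne0$, the functional vanishes on a given $gW_k$ with probability $b^{-k}$, so
\[
\Pr\{k(w)=k\}\le|\Gamma|\,b^{1-k}.
\]
Also, $k(w)$ is undefined only if $w\cdot\psi=0$, and this happens for some $w\ne0$ with probability at most $s^pb^{-d}\le1/4$. By Markov's inequality, we can fix $\psi$ so that every $k(w)$ is defined and
\begin{equation}\label{eq:markov}
\sum_w\sqrt{\theta_w}\,b^{k(w)}\le2bd\,|\Gamma|\sum_w\sqrt{\theta_w}.
\end{equation}

For $|j|\le m$, the runs in a box of shape $j$ are $f_0+\Pi_jh$ with $\deg h<m-|j|$. So, for $\nu_w$, we have $V_j=0$ if $|j|\le m-k(w)$. Moreover, $V_j\le b^{2m-|j|}$ if $|j|\le m$, and $V_j\le n$ if $|j|>m$. Lemma~\ref{le:shift} gives $\mathbb E\|\nu_w^\sigma\|^2\le C_{s,q}\,m^{q-1}b^{2k(w)}$. By (\ref{eq:spec}) and (\ref{eq:markov}), some shift has
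\[
n^2\,\QQD^2(D)\le C_{s,q}\,m^{q-1}\Big(\sum_w\sqrt{\theta_w}\,b^{k(w)}\Big)^2
\le C_{s,q}\,p^{2q+2}\kappa_+(s)^p(\log n)^{q-1}.
\]

To obtain an MCD, we develop the rows as in the difference-scheme constructions of \citet{DHL15}. List $\F_s$ as $a_0,\dots,a_{s-1}$. Replace each run with qualitative vector $z$ and integer quantitative levels $y$ by the $s$ runs
\[
(z+a_t\mathbf 1_p,\ sy+t\mathbf 1_q),\qquad t=0,\dots,s-1 .
\]
The result is an MCD with $sn$ runs. It is a union of $s$ translates of $D$, each with the same QQD as $D$. By the triangle inequality, its QQD is at most that of $D$. The change from $n$ to $sn$ affects only $C_{s,q}$, and $m\ge d$ was arbitrary.
\end{proof}

\end{document}
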